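\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Kernel Regression on Persistence Diagrams with Independent Points:\\ the 2-Wasserstein Metric Can Be Exponentially Worse\\ than a Persistence Image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on persistence diagrams can be carried out in a Wasserstein metric or after vectorization. We show that the first choice can need exponentially more data, even when the regression function is Lipschitz in that metric. We consider diagrams of $N$ independent points in a bounded region, whose common density satisfies local Poincar\'e inequalities and is smooth and positive on some open set. For large $N$ we construct a bounded function, $1$-Lipschitz for the $2$-Wasserstein distance, on which nearest neighbor estimators and nonincreasing-kernel estimators in that distance have risk bounded away from zero until the sample size $n$ is exponential in $N$. This holds however the bandwidth is chosen, and the exponential order is sharp. In contrast, a kernel estimator on the square roots of the pixel counts has risk $O(\log\log n/\log n)$ for all such functions, uniformly in $N$.
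\end{abstract}

\section{Introduction}

A persistence diagram records the births and deaths of topological features in data as a multiset of points in the plane. To predict a real response $Y$ from a diagram $X$, one must decide how diagrams are to be compared. One can use a Wasserstein distance, or first map each diagram to a vector such as a persistence image \cite{Adams}. Vectorization distorts the diagram distances \cite{CB}, and much effort has gone into controlling that distortion and its effect on inference \cite{MV,BMMV}.

Aggarwal, Nichols and Turner \cite{ANT} avoid the distortion by running the Nadaraya--Watson estimator in the Wasserstein metric itself. For Lipschitz regression functions on diagrams with at most $N$ points in a bounded region, they obtain the rate $n^{-2/(2N+2)}$ from $n$ observations, with a constant of order $(CN)^N$. In an experiment with the $2$-Wasserstein distance $d_2$, their estimator outperforms the kernel estimator on persistence images, most clearly when $n$ is small.

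Their bound only becomes informative when $n$ is more than exponential in $N$, which raises two questions. Does the Wasserstein kernel estimator really need so much data under a well-behaved design? And when the regression function is Lipschitz for $d_2$, is $d_2$ the right metric in which to average? We answer both for diagrams with independent points. In the worst case over Lipschitz functions the exponential cost is real, and averaging over persistence images removes it.

The cause is a selection effect, which we first describe heuristically. Let $Z_j$ be the standardized fluctuation of a diagram in the $j$th Fourier mode, with eigenvalue $\lambda_j\asymp j$. The linearization used in random matching \cite{CLPS,AST,FM} treats $d_2^2$ as $\sum_j(Z_j-Z_j')^2/\lambda_j$. A neighbor drawn with Gaussian kernel weights then has $Z_j'\approx\theta_jZ_j+(1-\theta_j)^{1/2}\xi_j$, with fresh noise $\xi_j$. Unless the bandwidth is too large to localize anything, $\theta_j$ falls gradually from near $1$ to $0$. Hence the variance $1-\theta_j(1-\theta_j)$ of $Z'_j$ is too small throughout some octave of frequencies. In the plane every octave contributes a constant amount to $d_2^2$. So the neighbors of a typical diagram lie at a constant distance from \emph{all} typical diagrams, and shrinking the bandwidth only moves the defect to another octave. Our proof makes no Gaussian approximation, which allows it to reach balls of exponentially small probability.

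The tendency of central points to be selected as neighbors in high dimension is known as hubness \cite{RNI}, and the law of a selected neighbor is studied in \cite{GPWW}. The closest precedent for our geometric result is due to Preiss, Riss and Ti\v ser \cite{PRT}. They construct a Gaussian measure on Hilbert space and a set of positive measure with uniformly zero density. Failures of differentiation of this type obstruct local averaging for measurable regression functions \cite{CG}. Our sets contain a collar whose width does not depend on $N$, so they give Lipschitz counterexamples, and they exist for every design in a broad class. On the positive side, approximation rates free of $N$ are known for symmetric functions under analyticity-type assumptions \cite{BDOT}, and Lipschitz maps on Hilbert space under fixed product designs are studied in \cite{AGM,Liu}. We know of no earlier theorem separating the risks of Wasserstein and vectorized kernel regression.

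\subsection{Our Contributions}
Throughout, the metric is $d_2$ and the diagram consists of $N$ independent points from a \emph{regular} density (Definition \ref{def:regular}). Every smooth positive density on the closed birth--death triangle is regular. Regression functions are $1$-Lipschitz and bounded by $1$.
\begin{enumerate}[(i)]
\item \emph{Geometry of Wasserstein Balls.} For large $N$, almost all of the probability is carried by boundedly many well-separated sets with the following property. A ball centered in one of them has almost all of its mass far from that set, unless the mass of the ball is exponentially small in $N$ (Theorem \ref{thm:balls}).
\item \emph{Exponential Sample Complexity.} For large $N$, one regression function defeats all $k$-nearest neighbor estimators and all nonincreasing kernels for $n\le e^{aN}$, where $a>0$ is constant. This includes cross-validated and locally chosen bandwidths when the noise is independent of the diagram (Theorem \ref{thm:main}). Conversely, $e^{O(N)}$ observations suffice for any fixed accuracy (Theorem \ref{thm:upper}).
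\item \emph{Advantage of Vectorization.} A kernel estimator on square-rooted pixel counts has risk $O(\log\log n/\log n)$, uniformly in $N$. Raw counts suffice if the density is bounded below (Theorem \ref{thm:image}). For $n\le e^{cN}$ this is optimal among local averaging estimators up to the factor $\log\log n$ (Theorem \ref{thm:stone}).
\end{enumerate}
The lower bounds concern the worst Lipschitz function, so they do not contradict the experiments of \cite{ANT}. We make no claim for other Wasserstein exponents or for diagrams with dependent points.

\subsection{Outline}
Section \ref{sec:model} introduces the random diagrams. Section \ref{sec:balls} proves the geometric theorem, and Section \ref{sec:regression} applies it to regression. Section \ref{sec:images} treats persistence images. Auxiliary results are collected in the appendices.

\section{Random Persistence Diagrams}\label{sec:model}

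Let $T=\{(b,d):0\le b\le d\le1\}$ and let $\Delta$ be the diagonal. We write $\D^N$ for the set of multisets of at most $N$ points of $T\setminus\Delta$. This is part of the finite paradigm space $\D^{N,1}$ of \cite{ANT}. The squared distance $d_2(x,y)^2$ is the least cost of a partial matching, where a matched pair costs its squared Euclidean distance and an unmatched point costs its squared distance to $\Delta$. Open balls are denoted by $B(x,r)$.

A tuple in $T^N$ defines a diagram by forgetting the order and any points on $\Delta$, and $d_2(x,y)\le|x-y|$ for tuples. Thus a $1$-Lipschitz function of diagrams is a symmetric function on $T^N$ with gradient of norm at most $1$ almost everywhere.

Let $\rho$ be a probability density on $T$, which we identify with its measure. The \emph{pixels} of level $j\ge0$ are the intersections of $T$ with half-open dyadic squares of side $2^{-j}$ that have positive mass. There are at most $4^j$ of them. We write $\rho_Q$ for $\rho$ conditioned on the pixel $Q$.

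\begin{definition}[Regular Design]\label{def:regular}
The density $\rho$ is \emph{regular} if it satisfies the following.
\begin{enumerate}[{Condition} 1:]
\item (Local Poincar\'e Inequality) There is $C_P$ such that $\Var_{\rho_Q}(f)\le C_P4^{-j}\int|\nabla f|^2d\rho_Q$ for every $j\ge0$, every pixel $Q$ of level $j$ and every Lipschitz $f$.
\item (Smooth Patch) $\rho$ is positive and $C^\infty$ on some nonempty open subset of $T$.
\end{enumerate}
The \emph{design} $\mu=\rho^{\otimes N}$ is the law of a diagram of $N$ independent points with density $\rho$.
\end{definition}

From now on $\rho$ is regular, and $c,C$ are positive constants depending only on $\rho$, which may change from line to line. Condition 1 allows densities that vanish on part of $T$ or blow up at the diagonal, by the next lemma. Its proof is in Appendix \ref{app:proofs}.

\begin{lemma}[A Sufficient Condition]\label{lem:sufficient}
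Condition 1 holds for any density on $T$ that lies between two positive multiples of $g(b,d)(d-b)^{-\alpha}$, where $0\le\alpha<1$ and $g\ge0$ is bounded and log-concave.
\end{lemma}

\subsection{Motivating Examples}
Diagrams with independent points are used as statistical models \cite{MMN}, and they arise exactly from data made of independent parts. Consider an image with background value $0$ and $N$ disjoint craters with floor heights $b_i$ and rim heights $d_i$. The finite part of its sublevel set diagram in degree $0$ is $\{(b_i,d_i)\}$. Every $\rho$ arises in this way.

For a point cloud example, draw a triple of points in the plane from Lebesgue measure modulo translations, conditioned to form an acute triangle of circumradius $R\le1$. Isolated triples of this kind produce the loops at small radii in large uniform samples \cite{Owada}. Place $N$ independent triples far apart, and take the \v Cech diagram in degree $1$ up to radius $1$. A triple with largest angle $A\in[\pi/3,\pi/2)$ contributes the point $(R\sin A,R)$. By the Blaschke--Petkantschin formula, the joint density of $R$ and the angles is proportional to $R^3$ times the product of the three sines. Hence $(R,A)$ has a smooth density comparable to $R^3(A-\pi/3)$, and a change of variables gives
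\[
\rho(b,d)\asymp d^{3/2}\bigl(b-\tfrac{\sqrt3}{2}d\bigr)_+(d-b)^{-1/2}.
\]
This density is smooth inside its support, so it is regular by Lemma \ref{lem:sufficient}.

\section{Wasserstein Balls in the Finite Paradigm}\label{sec:balls}

Local averaging relies on a ball being representative of its center. The following theorem shows that this fails around most diagrams, for all balls whose mass is not exponentially small.

\begin{theorem}[Unrepresentative Balls]\label{thm:balls}
Let $\rho$ be regular and $\varepsilon\in(0,1)$. There are $\tau\in(0,1]$ and $N_0$, depending only on $\rho$ and $\varepsilon$, such that for $N\ge N_0$ there are Borel sets $S_1,\dots,S_L\subset\D^N$ with the following properties.
\begin{enumerate}[(i)]
\item The sets are at mutual distance at least $2\tau$, each has $\mu(S_l)\ge\tau$, and $\sum_l\mu(S_l)\ge1-\varepsilon$.
\item Let $U_l=\{y:d_2(y,S_l)<\tau\}$. For every $l$, every $x\in U_l$ and every $r>0$,
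\[
\mu\bigl(U_l\cap B(x,r)\bigr)\le\varepsilon\,\mu\bigl(B(x,r)\bigr)+e^{-\tau N}.
\]
\end{enumerate}
\end{theorem}

A diagram in $U_l$ resembles $x$ at a coarse scale and, with overwhelming probability, differs from it at a fine scale. At a scale where the resemblance ends, we construct a vector field on $T^N$ that expands $\mu$ without increasing the distance to $x$. The divergence theorem then shows that such diagrams fill only a small part of any ball around $x$.

\subsection{Local Statistics}
Fix a closed square $\Omega$ of side $\ell_0$ in the interior of $T$, contained in the smooth patch and with $\rho(\Omega)\le1/2$. A \emph{scale} is a power $K$ of $4$ with $4\le K\le N$. At scale $K$ we divide $\Omega$ into $K$ square cells $q$ of side $\ell=\ell_0/\sqrt K$. We put $M=N/K\ge1$ and write $\av{a}=K^{-1}\sum_qa_q$ for an average over cells.

A \emph{family} $f$ assigns to each cell $q$, at each scale, a smooth function $f_q$ with compact support in the interior of $q$, such that $\|D^kf_q\|_\infty\le C_k\ell^{-k}$ uniformly over cells and scales. Define
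\[
Z_q^f(y)=M^{-1/2}\Bigl(\sum_if_q(y_i)-N\int f_q\,d\rho\Bigr),
\qquad
\mathcal Lf_q=-\ell^2\rho^{-1}\dv(\rho\nabla f_q).
\]
Then $\mathcal Lf$ is again a family, and $\int\mathcal Lf_q\,d\rho=0$.

Let $V=(V_1,\dots,V_N)$ be a Lipschitz vector field on $T^N$ such that $V_i(y)=0$ unless $y_i\in\Omega$. Put $\dv_\mu V=\sum_i\rho(y_i)^{-1}\dv_{y_i}(\rho(y_i)V_i)$. Integrating by parts in each variable gives, for Lipschitz $F$,
\begin{equation}\label{eq:ibp}
\int F\dv_\mu V\,d\mu=-\int V\cdot\nabla F\,d\mu.
\end{equation}
Our basic fields are $e_q^f(y)=M^{-1/2}\ell^2\bigl(\nabla f_q(y_i)\bigr)_{i\le N}$. They satisfy
\begin{equation}\label{eq:fields}
\dv_\mu e_q^f=-Z_q^{\mathcal Lf},\qquad
e_q^f\cdot\nabla Z_q^f=M^{-1}\sum_i\ell^2|\nabla f_q(y_i)|^2.
\end{equation}

\begin{lemma}[Stability and Linear Response]\label{lem:response}
Fix a family $f$ and $x\in\D^N$. The following hold at every scale, with $C$ depending also on $f$.
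\begin{enumerate}[(i)]
\item For all $y\in\D^N$, $\av{|Z^f(y)-Z^f(x)|}\le C\,d_2(x,y)$.
\item For almost every $y\in T^N$ and all $a_q\in[-1,1]$,
\[
\Bigl|\sum_qa_q\,e_q^f(y)\cdot\nabla_yd_2^2(x,y)-2\ell_0^2\av{a\,(Z^f(y)-Z^f(x))}\Bigr|\le CM^{-1/2}d_2^2(x,y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $|a_q|\le1$, the function $g=\sum_qa_qf_q$ vanishes near $\Delta$ and has $|\nabla g|\le C/\ell$ and $|D^2g|\le C/\ell^2$.

(i) An optimal matching has at most $2N$ edges, counting those to $\Delta$, so their total length is at most $\sqrt{2N}\,d_2(x,y)$. Choose the $a_q$ to be the signs of the differences. The left side is then at most $CK^{-1}M^{-1/2}\ell^{-1}\sqrt N\,d_2(x,y)\le Cd_2(x,y)$.

(ii) The function $d_2^2(x,\cdot)$ is a minimum of finitely many quadratics. Where it is differentiable, its gradient in $y_i$ is $2(y_i-y_i^*)$, with $y_i^*$ the partner of $y_i$ in an optimal matching, or its projection to $\Delta$ if it is unmatched. By Taylor's formula,
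\[
|\nabla g(y_i)\cdot(y_i-y_i^*)-g(y_i)+g(y_i^*)|\le C\ell^{-2}|y_i-y_i^*|^2.
\]
Likewise $|g(x_j)|\le C\ell^{-2}\operatorname{dist}(x_j,\Delta)^2$ for each unmatched $x_j$. Summing gives
\[
\Bigl|\sum_i\nabla g(y_i)\cdot(y_i-y_i^*)-\sum_ig(y_i)+\sum_jg(x_j)\Bigr|\le C\ell^{-2}d_2^2(x,y).
\]
Multiply by $2M^{-1/2}\ell^2$ and use $K\ell^2=\ell_0^2$.
\end{proof}

We use only finitely many families. Let $\phi_q$ be the rescaled copy in $q$ of a fixed nonzero function in $C_c^\infty((0,1)^2)$. Let $\gamma_q=\ell^2|\nabla\phi_q|^2$ and $\mathcal F=\{\phi,\mathcal L\phi,\gamma\}$. Write
\[
u_q=Z_q^\phi,\qquad v_q=Z_q^{\mathcal L\phi},\qquad
\Gamma_q=M^{-1}\sum_i\gamma_q(y_i)=K\int\gamma_q\,d\rho+M^{-1/2}Z_q^\gamma.
\]
We compare two diagrams at scale $K$ with the pseudometric
\[
D_K(x,y)=\sum_{f\in\mathcal F}\av{|Z^f(x)-Z^f(y)|}.
\]
With $H(t)=\sqrt{1+t^2}$, we also define three statistics of a single diagram:
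\[
R_K=\av{H(u)},\qquad
\Theta_K=\av{H'(u)v-\tfrac12H''(u)\Gamma},\qquad
\Sigma_K=\sum_{f\in\mathcal F\cup\mathcal L\mathcal F}\av{(Z^f)^2}.
\]
The first measures how rough the diagram is at scale $K$. The second will appear as a divergence.

\begin{lemma}[Concentration]\label{lem:concentration}
There are constants $c_1,\theta,C_0>0$ such that at every scale:
\begin{enumerate}[(i)]
\item $\mu\{y:\av{|u(y)-u(x)|}\le c_1\}\le e^{-cK}$ for every $x\in\D^N$;
\item $\E\Theta_K\ge4\theta$ and $\E\Sigma_K\le C_0-1$;
\item each of $R_K,\Theta_K,\Sigma_K$ has variance at most $C/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $Z_q^f$ is a centered sum of independent terms. Since $\rho(q)\le C/K$ and $M\ge1$, we have $\E(Z_q^f)^4\le C$. Moreover $\E u_q^2\ge K(1-\rho(q))\int\phi_q^2\,d\rho\ge c$.

(i) H\"older's inequality gives $\E|u_q|\ge c$. As $u_q$ is centered, $\E|u_q-t|\ge\frac12\E|u_q|$ for all real $t$. Thus $\av{|u(y)-u(x)|}$ has mean at least some constant $2c_1$. Changing one point of $y$ changes it by at most $C/(K\sqrt M)$, and $N/(K^2M)=1/K$. The bounded differences inequality gives the claim.

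(ii) The bound on $\E\Sigma_K$ follows from the moment bound. By \eqref{eq:ibp} and \eqref{eq:fields}, $\E[H'(u_q)v_q]=\E[H''(u_q)\Gamma_q]$, so $\E\Theta_K=\frac12\av{\E[H''(u)\Gamma]}$. Now $\Gamma_q\ge0$, $\E\Gamma_q\ge c$ and $\E\Gamma_q^2\le C$. The Cauchy--Schwarz and Chebyshev inequalities give $\E[\Gamma_q\mathbf 1_{|u_q|\le t}]\ge c-C/t$. Take $t$ to be a large constant, and use that $H''$ is positive everywhere and bounded below on $[-t,t]$.

(iii) Let $F$ be one of the three statistics, and let $F_i$ be its value when $y_i$ is moved to $\Delta$. Only the cell $q$ containing $y_i$, if any, is affected. There $\Gamma_q$ and each $Z_q^f$ change by at most $CM^{-1/2}$. Hence
\[
|F-F_i|\le CK^{-1}M^{-1/2}\Bigl(1+\sum_{f\in\mathcal F\cup\mathcal L\mathcal F}|Z_q^f|\Bigr),
\]
with the $Z^f_q$ evaluated without $y_i$. For each cell these variables are independent of $y_i$ and have bounded second moments. The Efron--Stein inequality gives $\Var F\le\sum_i\E(F-F_i)^2\le CN/(K^2M)=C/K$.
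\end{proof}

\begin{definition}[Typical Diagrams]
For $\delta\in(0,1]$ and a scale $K_0$, let $\mathcal T=\mathcal T(\delta,K_0)$ be the set of diagrams $y$ such that, at every scale $K\ge K_0$,
\[
|R_K(y)-\E R_K|\le\delta,\qquad\Theta_K(y)\ge3\theta,\qquad\Sigma_K(y)\le C_0.
\]
\end{definition}

Summing Chebyshev's inequality over scales gives
\begin{equation}\label{eq:typical}
\mu(\mathcal T)\ge1-C/(\delta^2K_0).
\end{equation}

\subsection{The Estimate at One Scale}

\begin{lemma}[Transition Between Scales]\label{lem:scale}
There are $\eta\in(0,c_1]$ and $\delta,c_2\in(0,1]$, depending only on $\rho$, with the following properties. First, $d_2(y,y')<\delta$ implies $D_K(y,y')\le\eta/2$ at every scale. Second, let $s\in\mathcal T=\mathcal T(\delta,K_0)$, let $d_2(x,s)<\delta$, let $r>0$, and let $K\ge K_0$ be a scale with $4K\le c_2N/(1+r^4)$. Then the set
\[
A_K=\{y:d_2(y,\mathcal T)<\delta,\ D_K(s,y)\le\eta<D_{4K}(s,y)\}
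\]
satisfies $\mu(A_K\cap B(x,r))\le CK^{-1}\mu(B(x,r))$.
\end{lemma}

\begin{proof}
We choose $\eta\le\min(1,c_1)$, then an auxiliary $\kappa\le1$, and finally $\delta$ and $c_2$. The constants $c,C$ in Steps 1--3 do not depend on these choices. The first property follows from Lemma \ref{lem:response}(i) once $\delta$ is small compared with $\eta$.

Assume $A_K$ is nonempty and let $\chi=(1-d_2(\cdot,A_K)/\delta)_+$. If $\chi(y)>0$, then $y$ is within $2\delta$ of $\mathcal T$. Lemma \ref{lem:response}(i) then gives
\begin{equation}\label{eq:support}
|R_K(y)-R_K(s)|\le C\delta,\qquad D_K(s,y)\le2\eta,\qquad D_{4K}(s,y)\ge\eta/2,
\end{equation}
and $\av{|Z^{\mathcal Lf}(y)|}\le C$ at scale $4K$ for $f\in\mathcal F$. In Steps 1--3 we consider almost every $y\in B(x,r)$ with $\chi(y)>0$, and write $F=d_2^2(x,\cdot)$. At scales $K$ and $4K$, the error in Lemma \ref{lem:response}(ii) is at most $C\sqrt{c_2}$. By part (i), replacing $Z^f(x)$ by $Z^f(s)$ there costs a further $C\delta$.

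\emph{Step 1: a field that expands the measure.} Consider the divided difference
\[
H[t,t']=\int_0^1H'(t'+z(t-t'))\,dz,\qquad (t-t')H[t,t']=H(t)-H(t').
\]
It is bounded by $1$, and its first two derivatives in $t$ are bounded. At $t=t'$ it equals $H'(t)$, and its derivative in $t$ equals $H''(t)/2$. At scale $K$ put
\[
V^{(1)}(y)=-\sum_qH[u_q(y),u_q(s)]\,e_q^\phi(y).
\]
By \eqref{eq:fields},
\[
K^{-1}\dv_\mu V^{(1)}(y)=\av{H[u(y),u(s)]\,v(y)-\partial_tH[u(y),u(s)]\,\Gamma(y)}.
\]
At $y=s$ the right side equals $\Theta_K(s)\ge3\theta$. At our $y$ it differs from that value by at most
\[
CD_K(s,y)+C\av{(|v(s)|+\Gamma(s))\min(1,|u(y)-u(s)|)}\le C\sqrt\eta.
\]
Here we used the Cauchy--Schwarz inequality, $\Sigma_K(s)\le C_0$, and $\min(1,|t|)^2\le|t|$. Fix $\eta$ so small that $\dv_\mu V^{(1)}\ge2\theta K$.

This field hardly changes the distance to $x$, because $y$ and $s$ are almost equally rough. Indeed, Lemma \ref{lem:response}(ii) and \eqref{eq:support} give
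\[
V^{(1)}\cdot\nabla F\le-2\ell_0^2\bigl(R_K(y)-R_K(s)\bigr)+C(\delta+\sqrt{c_2})\le C(\delta+\sqrt{c_2}).
\]

\emph{Step 2: a field that decreases the distance.} At scale $4K$, let $t_q^f=Z_q^f(y)-Z_q^f(s)$ and
\[
V^{(2)}(y)=-\sum_{f\in\mathcal F}\sum_qH'(t_q^f)\,e_q^f(y).
\]
The supports of the $f_q$ are disjoint, so $\sum_qe_q^f\cdot\nabla Z_q^f\le CK$ by \eqref{eq:fields}. Together with the bound on $\av{|Z^{\mathcal Lf}(y)|}$, this gives $|\dv_\mu V^{(2)}|\le CK$.

By convexity, $tH'(t)\ge H(t)-1\ge0$. By \eqref{eq:support}, some $f\in\mathcal F$ has $\av{|t^f|}\ge\eta/6$. For this $f$, Jensen's inequality gives $\av{t^fH'(t^f)}\ge H(\eta/6)-1\ge c\eta^2$. Hence Lemma \ref{lem:response}(ii) yields
\[
V^{(2)}\cdot\nabla F\le-c\eta^2+C(\delta+\sqrt{c_2}).
\]

\emph{Step 3: combining the fields.} Let $V=V^{(1)}+\kappa V^{(2)}$. Choosing first $\kappa$ small, and then $\delta$ and $c_2$ small, we obtain
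\[
\dv_\mu V\ge\theta K,\qquad V\cdot\nabla F\le0.
\]

\emph{Step 4: integration.} Each of the $N$ components of $V$ has norm at most $CM^{-1/2}\ell\le C/\sqrt N$, so $|V|\le C$ everywhere. Also $|\nabla\chi|\le1/\delta$. Therefore
\[
\dv_\mu(\chi V)\ge\theta K\chi-C/\delta\qquad\text{almost everywhere on }B(x,r).
\]
Let $\psi:[0,\infty)\to[0,1]$ be smooth, nonincreasing and zero on $[r^2,\infty)$. By \eqref{eq:ibp},
\[
\int\psi(F)\dv_\mu(\chi V)\,d\mu=-\int\psi'(F)\,\chi\,V\cdot\nabla F\,d\mu\le0.
\]
Letting $\psi$ increase to $\mathbf 1_{[0,r^2)}$ gives $\theta K\int_{B(x,r)}\chi\,d\mu\le C\delta^{-1}\mu(B(x,r))$. Since $\chi=1$ on $A_K$, the lemma follows.
\end{proof}

\subsection{Summing over Scales}
We need one lower bound on the mass of balls. Its proof is in Appendix \ref{app:proofs}.

\begin{lemma}[Small Ball Probabilities]\label{lem:small}
For $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all large $N$, there is a Borel set $G$ with $\mu(G)\ge1-\varepsilon$ whose elements $s$ satisfy
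\[
\mu(B(s,r))\ge\tfrac12\exp(-C_\varepsilon N/r^5)\quad\text{for }C_\varepsilon\le r\le N^{1/8},
\]
and $\mu(B(s,N^{1/8}))\ge1-N^{-1/8}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
Take $\eta,\delta,c_2$ from Lemma \ref{lem:scale}. Choose $K_0$, independent of $N$, so large that \eqref{eq:typical} gives $\mu(\mathcal T)\ge1-\varepsilon/4$, and that the factors $C/K$ in Lemma \ref{lem:scale} sum over $K\ge K_0$ to at most $\varepsilon/4$. Take $G$ from Lemma \ref{lem:small} with $\varepsilon/4$ in place of $\varepsilon$.

Let $\Phi=(Z_q^f)_{f\in\mathcal F,q}\in\mathbb R^{3K_0}$ be the vector of statistics at scale $K_0$. Tile $\mathbb R^{3K_0}$ with a grid of cubes of side $\eta/6$, and shrink each cube about its center to a fraction $1-\varepsilon/4$ of its volume. Averaging over translations, we find a grid whose shrunken cubes contain $\Phi$ with probability at least $1-\varepsilon/4$. Intersect their preimages with $\mathcal T\cap G$.

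Since $\Sigma_{K_0}\le C_0$ on $\mathcal T$, at most $L_0=L_0(\rho,\varepsilon)$ of these sets are nonempty. Let $S_1,\dots,S_L$ be those of mass at least $\varepsilon/(4L_0)$. Their total mass is at least $1-\varepsilon$, and each has $D_{K_0}$-diameter at most $\eta/2$. By Lemma \ref{lem:response}(i), the gaps between the cubes give a lower bound on their mutual distances that does not depend on $N$. So (i) holds for all sufficiently small $\tau\le\delta$.

For (ii), let $x\in U_l$, choose $s\in S_l$ with $d_2(x,s)<\delta$, and write $B=B(x,r)$. Every $y\in U_l$ has $d_2(y,\mathcal T)<\delta$ and $D_{K_0}(s,y)\le\eta$.

Suppose first that $r\le2N^{1/8}$. Let $K_*$ be the largest scale not exceeding $c_2N/(1+r^4)$. For large $N$ it exists, and $K_*\ge c\sqrt N\ge K_0$. Each $y\in U_l$ either lies in $A_K$ for some $K_0\le K<K_*$, or has $D_{K_*}(s,y)\le\eta\le c_1$. Lemmas \ref{lem:scale} and \ref{lem:concentration}(i) give
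\begin{equation}\label{eq:sum}
\mu(U_l\cap B)\le\frac\varepsilon4\mu(B)+\exp\Bigl(-\frac{c_3N}{1+r^4}\Bigr)
\end{equation}
for a constant $c_3>0$. Let $r_*\ge2$ be a large constant depending on $\rho$ and $\varepsilon$. For $r\le r_*$, \eqref{eq:sum} proves (ii) once $\tau\le c_3/(1+r_*^4)$. For $r_*<r\le2N^{1/8}$ we have $B\supset B(s,r/2)$, so Lemma \ref{lem:small} gives
\[
\mu(B)\ge\tfrac12\exp\Bigl(-\frac{c_3N}{2(1+r^4)}\Bigr)
\]
if $r_*$ is large enough. The last term in \eqref{eq:sum} is then at most $2e^{-c\sqrt N}\mu(B)$. Hence $\mu(U_l\cap B)\le\frac\varepsilon2\mu(B)$ for large $N$.

Finally, $B(x,2N^{1/8})$ has mass at least $1-N^{-1/8}$. The previous case therefore shows that $\mu(U_l)\le\varepsilon/2+N^{-1/8}$. For large $N$ this is at most $\varepsilon\mu(B)$ whenever $r>2N^{1/8}$.
\end{proof}

\section{Sample Complexity of Wasserstein Estimators}\label{sec:regression}

\begin{definition}[Regression Setup]
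Let $\mathcal M$ be the class of $1$-Lipschitz functions $m:(\D^N,d_2)\to[-1,1]$. The pairs $(X_i,Y_i)$, $i\le n$, are independent and identically distributed, with $X_i\sim\mu$ and $Y_i=m(X_i)+\zeta_i$. The noise satisfies $\E(\zeta_i\mid X_i)=0$ and $\E(\zeta_i^2\mid X_i)\le\sigma^2$. With an independent $X\sim\mu$, the risk of an estimator is
\[
\mathcal R(\hat m,m)=\E\bigl(\hat m(X)-m(X)\bigr)^2.
\]
\end{definition}

For fixed $x$, the function $d_2^2(x,\cdot)$ is a minimum of finitely many nonconstant quadratics. So $d_2(x,X_i)$ has no atoms, and ties have probability zero. Let $(X_{(k)},Y_{(k)})$ be the observations in order of increasing distance from $x$.

\begin{definition}[Wasserstein Estimator]
A \emph{Wasserstein estimator} has the form
\[
\hat m(x)=\sum_{k=1}^nw_kY_{(k)},\qquad w_1\ge\dots\ge w_n\ge0,\qquad\sum_kw_k\le1,
\]
where the weights are measurable functions of $x$ and the data.
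\end{definition}

This includes $k$-nearest neighbor regression, and the estimator of \cite{ANT} with any nonincreasing kernel, in particular the naive and Gaussian kernels used there. The bandwidth, or $k$, may vary with $x$ and the data.

\begin{theorem}[Exponential Lower Bound]\label{thm:main}
Let $\rho$ be regular and $\varepsilon\in(0,1)$. There are $a>0$ and $N_0$, depending only on $\rho$ and $\varepsilon$, with the following property. For $N\ge N_0$ there is $m\in\mathcal M$ with $\Var m(X)\ge a$ such that, for every $n\le e^{aN}$ and every Wasserstein estimator $\hat m$:
\begin{enumerate}[(i)]
\item If the weights depend only on $x,X_1,\dots,X_n$, then
\[
\mathcal R(\hat m,m)\ge(1-\varepsilon)\Var m(X).
\]
They may be chosen with knowledge of $m$, so for noiseless responses this covers all weights.
\item If the noise is independent of the diagrams, then $\mathcal R(\hat m,m)\ge a'$ for all weights, where $a'>0$ depends only on $\rho$, $\varepsilon$ and the law of the noise.
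\item For given weights as in (i), there is also $m'\in\mathcal M$ with $\|m'\|_\infty\ge a$ and $\mathcal R(\hat m,m')\ge(1-\varepsilon)\|m'\|_\infty^2$.
\end{enumerate}
\end{theorem}

Part (i) says that the estimator is hardly better than a constant. Part (ii) covers cross-validation. Part (iii) shows that the error need not be confined to a small set of test diagrams.

\begin{proof}
Put $t=\varepsilon/8$. Choose $\varepsilon'\le t$ so small that $\sum_{k\ge1}2^k(2\varepsilon')^{tk}\le t/2$. Apply Theorem \ref{thm:balls} with $\varepsilon'$ to obtain $\tau$, $S_l$ and $U_l$. Let $N$ be large and $n\le e^{\tau N/4}$.

\emph{Few neighbors lie in the same set.} For $x\in U_l$ let
\[
F_l(x)=\max_{k\le n}\frac1k\#\{i\le k:X_{(i)}\in U_l\}.
\]
Let $r_k=d_2(x,X_{(k)})$ and $r_{n+1}=\infty$. The variable $\mu(B(x,r_1))$ is the minimum of $n$ uniform variables, so it is below $e^{-\tau N/2}$ with probability at most $e^{-\tau N/4}$.

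Given $r_{k+1}$, the first $k$ neighbors form an unordered independent sample from $\mu$ conditioned on $B(x,r_{k+1})$. If this ball has mass at least $e^{-\tau N/2}$, then $U_l$ has conditional probability at most $2\varepsilon'$. In that case more than $tk$ of the neighbors lie in $U_l$ with probability at most $2^k(2\varepsilon')^{tk}$. Summing over $k$, we obtain
\begin{equation}\label{eq:few}
\mathbb P(F_l(x)>t)\le t,\qquad\E F_l(x)\le2t.
\end{equation}

With $w_{n+1}=0$, summation by parts writes $\sum_kw_kz_k$ as a combination of the running means of the $z_k$. The coefficients $k(w_k-w_{k+1})$ are nonnegative and sum to at most $1$. Thus
\begin{equation}\label{eq:abel}
\sum_kw_kz_k\le\max\Bigl(0,\ \max_k\frac{z_1+\dots+z_k}{k}\Bigr).
\end{equation}
Let $m_l=(\tau-d_2(\cdot,S_l))_+\in\mathcal M$ and $\tilde m_l(x)=\sum_kw_km_l(X_{(k)})$. By \eqref{eq:abel}, $0\le\tilde m_l\le\tau F_l$ on $U_l$, whatever the weights.

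\emph{The regression function.} The $U_l$ are disjoint and $\sum_l\mu(S_l)\ge1/2$, so some $l$ has $\mu(U_l)\le2\mu(S_l)$. Put $m=m_l$. Then $\E m^2\ge\tau^2\mu(S_l)\ge\tau^3$ and $\tau\E m\le2\E m^2$. Taking $r$ large in Theorem \ref{thm:balls} gives $\mu(U_l)\le1/2$. Hence $(\E m)^2\le\frac12\E m^2$ and $\Var m(X)\ge\tau^3/2$. We take $a=\tau^3/4$.

(i) The noise term is centered given the diagrams, so it can only increase the risk. By \eqref{eq:few},
\[
\mathcal R(\hat m,m)\ge\E m^2-2\E[m\,\tilde m_l]\ge\E m^2-4t\tau\E m\ge(1-8t)\E m^2.
\]

(ii) A random walk with negative drift stays nonpositive forever with positive probability. So all running means of the noise are at most $\tau/4$ with some probability $p>0$ that does not depend on $n$. The reordered noise is independent of the diagrams and has the same law as before. Suppose this event occurs, $X\in S_l$ and $F_l(X)\le t$. Then \eqref{eq:abel} gives $\hat m(X)\le\tau/2$, whereas $m(X)=\tau$. The risk is therefore at least $p(1-t)\tau^3/4$.

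(iii) Let $m_\omega=\sum_l\omega_lm_l$ with independent uniform signs $\omega_l$. Since the $S_l$ are $2\tau$ apart, $m_\omega\in\mathcal M$ and $\|m_\omega\|_\infty=\tau$. At $x\in S_l$, the coefficient of $\omega_l$ in the bias is $\tilde m_l(x)-\tau$. So the squared bias, averaged over $\omega$, is at least $\tau^2(1-F_l(x))^2$. By \eqref{eq:few}, the average risk is at least $(1-t)(1-4t)\tau^2\ge(1-\varepsilon)\tau^2$. Some choice of signs gives $m'$.
\end{proof}

The exponential order cannot be improved.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
For any design on $\D^N$ and any $m\in\mathcal M$, the naive kernel estimator in $d_2$ with bandwidth $h\le1$ has risk at most $h^2+(1+2\sigma^2)(C/h^2)^N/n$, with $C$ absolute.
\end{theorem}

\begin{proof}
Divide $T$ into $J\le CN/h^2$ sets of diameter at most $h/\sqrt N$. Two diagrams with equal counts in every set are within distance $h$. There are at most $\binom{N+J}{N}\le(C/h^2)^N$ count vectors. Apply Lemma \ref{lem:naive} with $G=\D^N$ and $\beta=h$.
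\end{proof}

Thus, for a regular design and any sufficiently small fixed accuracy, the worst-case sample complexity of Wasserstein estimators over $\mathcal M$ is $e^{\Theta(N)}$.

\section{Comparison with Persistence Images}\label{sec:images}

\begin{definition}[Image Estimators]
Let $I(x)=(I_Q(x))_Q$ count the points of $x$ in the pixels of level $j$. This is a persistence image without smoothing or weighting. Take $K=4^j$ to be the largest power of $4$ with $K^{10K}\le n$, or $K=4$ if that is larger.

The \emph{square-root image estimator} averages the $Y_i$ for which $|\sqrt{I(X_i)}-\sqrt{I(x)}|\le K^{-3}$, with entrywise square roots and the Euclidean norm. The \emph{raw image estimator} averages those for which $|I(X_i)-I(x)|\le\sqrt NK^{-6}$. An empty average is $0$.
\end{definition}

Neither estimator requires knowledge of $\rho$, since dyadic squares of mass zero are almost surely empty.

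\begin{theorem}[A Rate Free of Cardinality]\label{thm:image}
Let $\rho$ be regular. For all $N\ge1$ and $n\ge3$, the square-root image estimator satisfies
\[
\sup_{m\in\mathcal M}\mathcal R(\hat m,m)\le C(1+\sigma^2)\frac{\log\log n}{\log n}.
\]
If $\rho$ is also bounded away from zero on $T$, the same holds for the raw image estimator.
\end{theorem}

\begin{proof}
The risk is always at most $4+\sigma^2$, so we may assume that $n$, and hence $K$, is large. Let $\bar m(I)=\E[m(X)\mid I(X)=I]$.

\emph{Step 1: the image nearly determines $m$.} Given the pixel of each point, the points are independent with laws $\rho_Q$. By symmetry, the conditional mean of $m$ is $\bar m(I(X))$. Poincar\'e inequalities tensorize, so Condition 1 gives
\begin{equation}\label{eq:approx}
\E\bigl(m(X)-\bar m(I(X))\bigr)^2\le C_PK^{-1}\E|\nabla m|^2\le C_P/K.
\end{equation}

\emph{Step 2: moving one point.} Let $J$ be a count vector with total $N-1$. Let $X_J$ consist of independent points, $J_Q$ of them with law $\rho_Q$, and put $g(z)=\E\,m(X_J\cup\{z\})$. If $z\sim\rho_Q$, the $J_Q+1$ points in $Q$ are exchangeable, and the squared gradients of $m$ in these points sum to at most $1$. With Jensen's inequality, this gives $\int|\nabla g|^2d\rho_Q\le1/(J_Q+1)$.

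Write $\mathbf e_Q$ for a unit count in $Q$, so that $\bar m(J+\mathbf e_Q)=\int g\,d\rho_Q$. Condition 1 at level $0$ yields
\begin{equation}\label{eq:move}
\Bigl|\bar m(J+\mathbf e_Q)-\int g\,d\rho\Bigr|^2\le\frac{\Var_\rho g}{\rho(Q)}\le\frac{C_P}{\rho(Q)}\sum_{Q'}\frac{\rho(Q')}{J_{Q'}+1}.
\end{equation}

\emph{Step 3: continuity of $\bar m$.} Put $\lambda_Q=N\rho(Q)$. Let $G$ be the set of images with $|I_Q-\lambda_Q|\le K\sqrt{\lambda_Q}$ for all $Q$. By Chebyshev's inequality, $\mathbb P(I(X)\notin G)\le1/K$. On $G$ we have $|\sqrt{I_Q}-\sqrt{\lambda_Q}|\le K$.

Let $I\in G$, and let $I'$ have total $N$ and $|\sqrt I-\sqrt{I'}|\le h:=K^{-3}$. Then
\[
|I_Q-I_Q'|\le h(2\sqrt{\lambda_Q}+2K+1)\le2h\sqrt{\lambda_Q}+\tfrac12.
\]
The left side is an integer, so $|I_Q-I_Q'|\le4h\sqrt{\lambda_Q}$.

Pass from $I$ to $I'$ by moving one unit at a time from a pixel with a surplus to a pixel with a deficit. After each removal the count vector $J$ lies entrywise between $I$ and $I'$. Hence $\sqrt{\lambda_Q}\le\sqrt{J_Q}+K+1$, and so $\lambda_Q\le(K+2)^2(J_Q+1)$. The right side of \eqref{eq:move} is therefore at most $CK^3/\lambda_Q$. Pixel $Q$ takes part in $|I_Q-I'_Q|$ moves, so
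\[
|\bar m(I)-\bar m(I')|\le CK^{3/2}\sum_Q\frac{|I_Q-I_Q'|}{\sqrt{\lambda_Q}}\le CK^{5/2}h=CK^{-1/2}.
\]

\emph{Step 4: the risk.} The square roots of the images in $G$ lie in a cube of side $2K$ and dimension at most $K$. It is covered by $(2K^{9/2}+1)^K\le K^{9K}$ sets of diameter $h$. With predictor $I(X)$, the regression function is $\bar m$ and the conditional variance is at most $1+\sigma^2$. Lemma \ref{lem:naive} and \eqref{eq:approx} bound the risk by
\[
C(1+\sigma^2)\bigl(K^{-1}+K^{9K}/n\bigr)\le C(1+\sigma^2)/K.
\]
Since $K\asymp\log n/\log\log n$, the first claim follows.

If $\rho$ is bounded below, then $\lambda_Q\ge cN/K$. Let $I\in G$ and $|I-I'|\le\sqrt NK^{-6}$. If $N<K^{12}$, then $I=I'$. Otherwise $I_Q\ge\lambda_Q/2$ for all $Q$, and $|\sqrt I-\sqrt{I'}|\le CK^{-11/2}\le h$. In both cases Step 3 applies. Also $G$ lies in a cube of side $2K\sqrt N$, which is covered by $(2K^{15/2}+1)^K\le K^{9K}$ sets of diameter $\sqrt NK^{-6}$. We conclude as before.
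\end{proof}

The comparison in \cite{ANT} is reported through the coefficient of determination. Define its population version, relative to the signal, by $R^2=1-\mathcal R(\hat m,m)/\Var m(X)$. Theorems \ref{thm:main}(i) and \ref{thm:image} give the following.

\begin{corollary}[Exponential Separation]
Let $\rho$ be regular and $\varepsilon\in(0,1)$. There are $a>0$ and $n_0$, depending only on $\rho$, $\varepsilon$ and $\sigma$, such that for all large $N$ some $m\in\mathcal M$ has the following property. For every $n_0\le n\le e^{aN}$, the square-root image estimator has $R^2\ge1-\varepsilon$, while every Wasserstein estimator whose weights depend only on the diagrams has $R^2\le\varepsilon$.
\end{corollary}

Finally, no other choice of metric or vectorization can improve much on Theorem \ref{thm:image}, as long as the weights satisfy the boundedness condition in Stone's theorem \cite{Stone,ANT}.

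\begin{theorem}[Limit of Local Averaging]\label{thm:stone}
Let $\rho$ be regular, $\Lambda\ge1$ and $2\le n\le e^{cN}$. Suppose $\hat m(x)=\sum_iw_iY_i$, where the weights depend only on $x,X_1,\dots,X_n$ and $\sum_i|w_i|\le\Lambda$. Then $\sup_{m\in\mathcal M}\mathcal R(\hat m,m)\ge c/(\Lambda^2\log n)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:concentration}(i), there is a scale $K\le C\log n$ at which, with probability at least $1/2$, we have $\av{|u(X)-u(X_i)|}>c_1$ for all $i$. Put $t=7\Lambda/c_1$ and consider the random function
\[
m(x)=\beta\cos\Bigl(\vartheta+tK^{-1/2}\sum_q\xi_qu_q(x)\Bigr).
\]
Here $\vartheta$ is uniform on $[0,2\pi]$, the $\xi_q$ are uniform on $[-1,1]$, and all are independent. By Lemma \ref{lem:response}(i), $m\in\mathcal M$ for $\beta=c/(t\sqrt K)$.

The mean of $m(x)m(y)$ is $\frac12\beta^2\prod_q(\sin s_q)/s_q$, where $s_q=tK^{-1/2}(u_q(x)-u_q(y))$. We have $(\sin s)^2/s^2\le(1+s^2/3)^{-1}$. So on the above event, the product for $(X,X_i)$ has absolute value at most $\sqrt3/(tc_1)\le1/(4\Lambda)$. Expanding the square, the mean over $m$ of $(m(X)-\sum_iw_im(X_i))^2$ is then at least $\beta^2/4$. Some $m$ therefore has risk at least $\beta^2/8$.
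\end{proof}

\appendix
\section{Technical Lemmas}

The first lemma is the standard computation for the naive kernel \cite{GKKW,ANT}, with an exceptional set allowed.

\begin{lemma}[Naive Kernel Bound]\label{lem:naive}
Let the predictor take values in a space with a pseudometric $\varrho$. Suppose $|m|\le1$ and the conditional noise variance is at most $\sigma^2$. Let $G$ be covered by $L$ measurable sets of diameter at most $h$, and suppose $|m(x)-m(y)|\le\beta$ whenever $x\in G$ and $\varrho(x,y)\le h$. Then the average of the $Y_i$ with $\varrho(x,X_i)\le h$ has risk at most
\[
\beta^2+(1+2\sigma^2)L/n+(4+\sigma^2)\mathbb P(X\notin G).
\]
\end{lemma}

\begin{proof}
At any $x$ the risk is at most $4+\sigma^2$. For $x\in G$, the number $Z$ of averaged responses is binomial with parameters $n$ and $p(x)=\mathbb P(\varrho(x,X)\le h)$. We have $\mathbb P(Z=0)\le1/(np)$ and $\E[Z^{-1}\mathbf 1_{Z>0}]\le2/(np)$. So the risk at $x$ is at most $\beta^2+(1+2\sigma^2)/(np(x))$. On each covering set, $p$ is at least the probability of that set. Hence $\E[\mathbf 1_G(X)/p(X)]\le L$.
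\end{proof}

We also use two published results. Here $W_2$ is the usual quadratic transport distance between probability measures.

\begin{lemma}[Transport Inequality \cite{Peyre}]\label{lem:peyre}
For compactly supported probability measures $\nu,\pi$ on $\mathbb R^2$,
\[
W_2(\nu,\pi)\le2\sup\Bigl\{\int f\,d(\nu-\pi):f\in C^1,\ \int|\nabla f|^2d\pi\le1\Bigr\}.
\]
In particular, if $\pi$ has Poincar\'e constant $C_\pi$, then $W_2^2(\nu,\pi)\le4C_\pi\Var_\pi(d\nu/d\pi)$.
\end{lemma}

\begin{lemma}[Localization \cite{KLS}]\label{lem:kls}
Let $g_1,g_2$ be bounded continuous functions on a bounded open convex subset of $\mathbb R^2$, with $\int g_1>0$ and $\int g_2=0$. Then the same two relations hold for integration along some segment in the set, possibly a point, against some nonnegative affine weight.
\end{lemma}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
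Multiplying a density by a factor bounded above and below changes its Poincar\'e constant by a bounded factor. By approximation, it suffices to treat $C^1$ functions $f$ and the weight $p=g\cdot(d-b+\epsilon)^{-\alpha}$, uniformly in $\epsilon>0$. We work on the interior of the convex set $Q\cap\{g>0\}$, and assume $\int fp=0$.

Let $A=8\cdot4^{-j}/(1-\alpha)^2$ and suppose $\int(f^2-A|\nabla f|^2)p>0$. By Lemma \ref{lem:kls}, the Poincar\'e inequality with constant $A$ then fails on an interval $[0,l]$, with $l^2\le2\cdot4^{-j}$, for a weight $p_1=g_1k^{-\alpha}$. Here $g_1$ is log-concave and $k$ is positive and affine. Orient the interval so that $k$ is nondecreasing.

To the right of a mode of $g_1$ the weight is nonincreasing, so $\int_t^lp_1\le l\,p_1(t)$. To the left of it, $g_1(s)\le g_1(t)$ and $k(s)\ge k(t)s/t$ for $s\le t$, so $\int_0^tp_1\le l\,p_1(t)/(1-\alpha)$. Cheeger's inequality now gives the Poincar\'e constant $4l^2/(1-\alpha)^2\le A$, a contradiction.
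\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We use dyadic refinement, as in the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Let $J$ be the largest integer with $4^J\le N$. For $X\sim\mu$, let $I^j$ be its vector of pixel counts at level $j$, let $\nu_j=\sum_Q(I_Q^j/N)\rho_Q$, and let $\hat\nu$ be its empirical measure. Then $W_2^2(\nu_J,\hat\nu)\le2\cdot4^{-J}\le8/N$.

Given $I^j$, the points in an occupied pixel $Q$ are distributed multinomially among at most four subpixels. So the density with respect to $\rho_Q$ of $\nu_{j+1}$ conditioned on $Q$ has expected variance at most $3/I^j_Q$. Transporting within each pixel, Lemma \ref{lem:peyre} and Condition 1 give $\E W_2^2(\nu_j,\nu_{j+1})\le12C_P/N$.

Let $X,X'$ have law $\mu$ and be conditionally independent given a common value of $I^j$. Since $d_2(X,X')\le\sqrt N\,W_2(\hat\nu,\hat\nu')$, the triangle inequality yields
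\begin{equation}\label{eq:akt}
\E\,d_2^2(X,X')\le C(J-j+1)^2,\qquad0\le j\le J.
\end{equation}

Write $K=4^j$, $M=N/K$ and $r_j=\Lambda M^{1/8}$, with $\Lambda\ge1$. Let $G$ be the set of diagrams $s$ with the following three properties.
\begin{enumerate}[(a)]
\item For all $j\le J$, the event $\{I^j=I^j(s)\}$ has probability at least $(8eM/\varepsilon)^{-K}$.
\item For all $j\le J$, the ball $B(s,r_j)$ has conditional probability at least $1/2$ given that event.
\item $\mu(B(s,N^{1/8}))\ge1-N^{-1/8}$.
\end{enumerate}
There are at most $\binom{N+K}{K}\le(2eM)^K$ values of $I^j$. So (a) fails with probability at most $\sum_K(\varepsilon/4)^K\le\varepsilon/3$. By \eqref{eq:akt} and Markov's inequality, (b) fails with probability at most $C\sum_j(J-j+1)^2/r_j^2\le C/\Lambda^2$. This is at most $\varepsilon/3$ for a suitable $\Lambda=\Lambda(\rho,\varepsilon)$. By \eqref{eq:akt} with $j=0$, (c) fails with probability at most $C(J+1)^2N^{-1/8}\le\varepsilon/3$ for large $N$.

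Let $s\in G$ and $2\Lambda\le r\le N^{1/8}$. Take the least $j$ with $r_j\le r$, which exists because $r_J\le2\Lambda$. Then $M\ge(r/\Lambda)^8/4$, and (a) and (b) give
\[
\mu(B(s,r))\ge\tfrac12\exp\Bigl(-N\,\frac{\log(8eM/\varepsilon)}{M}\Bigr)\ge\tfrac12\exp(-C_\varepsilon N/r^5).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Adams} H. Adams et al. Persistence images: a stable vector representation of persistent homology. \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{AGM} B. Adcock, M. Griebel and G. Maier. Learning Lipschitz operators with respect to Gaussian measures with near-optimal sample complexity. Preprint (2024).
\bibitem{ANT} S. Aggarwal, J. Nichols and K. Turner. Kernel regression using persistence diagrams. arXiv:2611.25295.
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984).
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173 (2019).
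\bibitem{BDOT} M. Bachmayr, G. Dusson, C. Ortner and J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771.
\bibitem{BMMV} P. Bagchi, S. Majhi, A. Mitra and \v Z. Virk. Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691.
\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. \emph{Phys. Rev. E} 90 (2014).
\bibitem{CB} M. Carri\`ere and U. Bauer. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. arXiv:1806.06924.
\bibitem{CG} F. C\'erou and A. Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10 (2006).
\bibitem{FM} S. Feng and G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
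\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer (2002).
\bibitem{GPWW} L. Gy\"orfi, V. G. Pestov, H. Walk and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13 (1995).
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{MMN} V. Maroulas, C. P. Micucci and F. Nasrin. Bayesian topological learning for classifying the structure of biological networks. \emph{Bayesian Anal.} 17 (2022).
\bibitem{MV} A. Mitra and \v Z. Virk. Geometric embeddings of spaces of persistence diagrams with explicit distortions. arXiv:2401.05298.
\bibitem{Owada} T. Owada. Convergence of persistence diagram in the sparse regime. \emph{Ann. Appl. Probab.} 32 (2022).
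\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{PRT} D. Preiss, E. Riss and J. Ti\v ser. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23 (2021).
\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11 (2010).
\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977).
\end{thebibliography}

\end{document}
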